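# How Many Travelers Arrive on Time? A Sharp Punctuality Law for Departure Time Equilibria in the Generalized Bathtub Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Departure time choice models divide travelers into early, on-time and late groups. This paper bounds the sizes of these groups in the mean field game of Ameli et al. (2022), which combines the generalized bathtub model with $\alpha$-$\beta$-$\gamma$ preferences. We first show that, for every joint distribution of trip lengths and desired arrival times and in every equilibrium, the number of travelers who arrive exactly on time is at least the peak accumulation. Without hypercongestion, their share is at least $\beta\gamma/(\alpha(\beta+\gamma))$, which is 40% for standard parameters. We extend this bound to any degree of hypercongestion and show that it is best possible. Then, for dispersed desired arrival times, we prove that the equilibrium speed is Lipschitz continuous and that all short trips are on time. Finally, we examine the in-flow density that an $\varepsilon$-equilibrium requires. The known order $1/\varepsilon$ is optimal whenever there are finitely many desired arrival times. It improves to $\varepsilon^{-1/2}$ for demands with a bounded density and regular speed functions.

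## 1. Introduction

The theory of the morning commute rests on a trade-off: travelers give up punctuality in order to avoid congestion. It is therefore natural to ask how much punctuality survives at equilibrium. One might expect that heavy and concentrated demand forces almost everyone to be early or late. We show that this cannot happen in a bathtub. A fixed share of the population arrives *exactly* on time, and this share depends only on the preferences and on the elasticity of the network speed.

### 1.1. Punctuality in bottleneck and bathtub models

In the bottleneck model of Vickrey (1969), capacity limits the arrival rate. With a common desired arrival time, the on-time share is therefore zero. Newell (1987) showed that some travelers do choose to be on time when work start times and values of schedule delay differ.

Bathtub models replace the queue by a network speed that depends on the accumulation. For identical commuters, Arnott, Kokoza and Naji (2016) constructed equilibria in which departures and arrivals occur in masses. Fosgerau (2015) studied heterogeneous trip lengths under a sorting property. Lamotte and Geroliminis (2018) derived optimality conditions for heterogeneous users and, under additional conditions, a partial first-in, first-out pattern among early and late users. They also proved that the accumulation is continuous when user characteristics are continuously distributed.

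Ameli et al. (2022) allowed a general joint distribution of trip lengths and desired arrival times, using the generalized bathtub model of Jin (2020). Their Proposition 7 gives the first-order conditions of early, on-time and late travelers. To our knowledge, none of these studies bounds the sizes of the three groups for general demand.

### 1.2. Regularity of mean field equilibria

Ameli et al. (2022) work with in-flows whose density is at most a constant $G$. They prove that an $\varepsilon$-equilibrium exists with $G$ of order $1/\varepsilon$. From this growth they suggest that exact equilibria do not have bounded in-flow density, but they give no lower bound on $G$. This question is also about punctuality, because on-time travelers with a common desired arrival time occupy a single curve in the plane of departure times and trip lengths.

### 1.3. Approach

Our results follow from one observation. An early or late traveler who departs while congestion is building must also arrive while it is building. Such travelers make no net contribution to the build-up, so on-time travelers must account for all of it. We prove this without assuming continuity, a single peak or any sorting property.

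We use the network travel distance as a coordinate, following Jin (2020) and Jin and Martínez (2025). Our comparison of second differences at the two ends of a trip is similar in spirit to the maximum principle of Caffarelli (2000) in optimal transport.

Section 2 defines the problem. Section 3 presents the punctuality law and its sharpness. Section 4 treats the regularity of the speed and of the in-flow. Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Definition

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $t_d,\ x,\ t_a$ | Departure time, trip length, desired arrival time |
| $m,\ E,\ F$ | Laws of $(x,t_a)$, $(t_d,x,t_a)$ and $(t_d,x)$ |
| $c_t,\ v_t,\ z(t)$ | Accumulation, speed, characteristic travel distance |
| $V,\ P,\ K$ | Speed function, pace function $1/V$, Lipschitz constant of $P$ |
| $u,\ w$ | Values of $z$ at departure and at arrival |
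| $q,\ p,\ \tau$ | Accumulation, pace and clock time as functions of $z$ |
| $\pi_e,\ \pi_0,\ \pi_l$ | Shares of early, on-time and late travelers |

The demand $m$ is any probability measure on $\mathcal X\times\mathcal T_a$, where $\mathcal X=[X_{min},X_{max}]\subset[0,\infty)$ and $\mathcal T_a\subset\mathbb R$ is compact. The following assumption holds throughout.

**Assumption 1.** The speed function $V:[0,1]\to[V_{min},V_{max}]$ is Lipschitz and strictly decreasing, with $V_{min}>0$. The preferences satisfy $\alpha>\beta>0$ and $\gamma>0$.

A departure pattern is a probability measure $E$ on triples $(t_d,x,t_a)$ with marginal $m$, together with a function $z$ satisfying
$$z(t)=\int_0^t V(c_s)\,ds,\qquad c_t=E\big(t_d\le t,\ z(t)-z(t_d)<x\big).\tag{1}$$
The speed is $v_t=V(c_t)$. A traveler arrives at $\bar t_a=z^{-1}(z(t_d)+x)$ and pays
$$J=\alpha(\bar t_a-t_d)+\beta(t_a-\bar t_a)_++\gamma(\bar t_a-t_a)_+ .$$
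The traveler is early, on time or late according as $\bar t_a<t_a$, $\bar t_a=t_a$ or $\bar t_a>t_a$.

**Definition 1.** A departure pattern is an *$\varepsilon$-equilibrium* if, given $z$, the cost of $E$-almost every traveler is within $\varepsilon$ of its minimum over $t_d\in\mathbb R$. It is an *equilibrium* if $\varepsilon=0$.

We always take $\varepsilon\le1$. Arriving on time costs at most $\alpha X_{max}/V_{min}$, so all $\varepsilon$-optimal departures lie in a fixed compact interval. Definition 1 is thus that of Ameli et al. (2022), with a departure window wide enough not to bind and with no density restriction on $F$.

We now describe a trip by the positions $u=z(t_d)$ and $w=u+x$. Let $\mu$ be the law of $(u,x,t_a)$, and set
$$q(s)=\mu(u\le s<w),\qquad p=P\circ q,\qquad \tau(s)=\int_0^s p(y)\,dy.\tag{2}$$
Then $c_t=q(z(t))$ and $\tau=z^{-1}$. Conversely, any compactly supported $\mu$ yields a solution of (1) through (2), $z=\tau^{-1}$ and $t_d=\tau(u)$. We therefore identify departure patterns with measures $\mu$.

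Put $\theta_e=1-\beta/\alpha$ and $\theta_l=1+\gamma/\alpha$. As a function of $u$, the cost has derivative
$$\partial_uJ=\alpha\big(\theta\,p(u+x)-p(u)\big),\tag{3}$$
where $\theta=\theta_e$ on the early side and $\theta=\theta_l$ on the late side. Since $p$ is right-continuous, (3) gives the right derivative everywhere. The left derivative is obtained by using the left limits of $p$.

Let $\mu_d$ and $\mu_a$ be the laws of $u$ and $w$, and let $\mu_d^0$ and $\mu_a^0$ be the parts contributed by on-time travelers. The distributional derivative of $q$ is $Dq=\mu_d-\mu_a$, with positive and negative parts $Dq^\pm$. The *total build-up* of congestion is
$$\Gamma=Dq^+(\mathbb R)=Dq^-(\mathbb R).$$
It equals half the total variation of $c$, so it is at least the peak $c_{max}=\sup_tc_t$.

## 3. The Share of On-Time Travelers

### 3.1. A comparison principle

The pace $p$ may jump and may have a singular derivative. We therefore measure its growth at $s$ by the ratio
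$$r_h(s)=\frac{\tau(s+h)-\tau(s)}{\tau(s)-\tau(s-h)},\qquad h>0.$$
For $\lambda\ge0$, define the bounded Borel sets
$$R_\lambda=\{s: r_h(s)>1+\lambda h\text{ for all small }h\},\qquad L_\lambda=\{s: r_h(s)<1-\lambda h\text{ for all small }h\}.$$

**Proposition 1.** *In every equilibrium:*

*(i) An optimal trip that is early or late satisfies $r_h(u)\le r_h(w)$ for all small $h$.*

*(ii) $Dq^+$ is concentrated on $R_0$, and $Dq^-$ is concentrated on $L_0$.*

*(iii) For all $\lambda\ge0$, $Dq^+(R_\lambda)\le\mu_d^0(R_\lambda)$ and $Dq^-(L_\lambda)\le\mu_a^0(L_\lambda)$.*

The proof is in Appendix A.

### 3.2. The punctuality law

We say that $V$ has *elasticity at most $\eta>0$* on an interval if $c^\eta V(c)$ is nondecreasing there. Under Assumption 1, this always holds for some finite $\eta$. The case $\eta=1$ says that the production $cV(c)$ is nondecreasing, that is, there is no hypercongestion. Set
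$$A=\Big(\frac{\alpha}{\alpha-\beta}\Big)^{1/\eta},\qquad B=\Big(\frac{\alpha+\gamma}{\alpha}\Big)^{1/\eta},\qquad \pi^*(\eta)=\frac{(A-1)(B-1)}{AB-1}.$$
The following is our main result.

**Proposition 2.** *For every demand $m$, every equilibrium satisfies*
$$\pi_0\ \ge\ \Gamma\ \ge\ c_{max}.\tag{4}$$
*If $V$ has elasticity at most $\eta$ on $[0,c_{max}]$, then*
$$\pi_e\le\frac{\Gamma}{A-1},\qquad \pi_l\le\frac{\Gamma}{B-1},\qquad \pi_0\ge\pi^*(\eta).\tag{5}$$
*In particular, every equilibrium without hypercongestion satisfies*
$$\pi_0\ \ge\ \frac{\beta\gamma}{\alpha(\beta+\gamma)}.\tag{6}$$

The proof is in Appendix B. The factor $\beta\gamma/(\beta+\gamma)$ in (6) is the composite parameter that determines the equilibrium cost at a bottleneck (Arnott, de Palma and Lindsey 1990). Divided by the value of time, it now measures a guaranteed share of punctual travelers.

**Remark 1.** The proof applies the optimality conditions to one traveler at a time. Hence (4) also holds with user-specific coefficients $\alpha_i>\beta_i>0$ and $\gamma_i>0$. So do (5) and (6), provided $\beta_i/\alpha_i\ge\beta/\alpha$ and $\gamma_i/\alpha_i\ge\gamma/\alpha$ for all users.

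The constants cannot be improved, even under the regularity that Ameli et al. (2022) impose on the demand.

**Assumption 2.** The law of the trip length has a bounded density.

**Proposition 3.** *Fix $\alpha,\beta,\gamma$ and $\eta>0$. There is a sequence of equilibria, each with a demand satisfying Assumption 2 and a speed function of elasticity at most $\eta$ on $[0,1]$, along which*
$$(\pi_e,\ \pi_0,\ \pi_l,\ c_{max})\ \to\ \pi^*(\eta)\cdot\Big(\frac1{A-1},\ 1,\ \frac1{B-1},\ 1\Big).$$

The construction is in Appendix C. It is a continuous counterpart of the successive departure masses of Arnott, Kokoza and Naji (2016).

### 3.3. Approximate equilibria

A standard compactness argument transfers the law to $\varepsilon$-equilibria.

**Proposition 4.** *Fix $V$, the preferences, $\mathcal X$ and $\mathcal T_a$. Let $\mu_j$ be $\varepsilon_j$-equilibria, possibly for different demands, with $\varepsilon_j\to0$. Along a subsequence, $\mu_j$ converges weakly to an equilibrium $\mu$, and $\tau_j\to\tau$ uniformly. Moreover, $p_j(s_j)\to p(s)$ whenever $s_j\to s\notin\Sigma$, where $\Sigma$ is the countable set of atoms of $\mu_d+\mu_a$.*

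**Corollary 1.** *Suppose also that $V$ has elasticity at most $\eta$ on $[0,1]$. For all $h,\delta>0$ there is $\varepsilon_0>0$, independent of the demand, such that in every $\varepsilon_0$-equilibrium a share of at least $\pi^*(\eta)-\delta$ arrives within $h$ of its desired time.*

Both are proved in Appendix D.

Proposition 6 of Ameli et al. (2022) and the comment following it state that, under Assumptions 1 and 2, an $\varepsilon$-equilibrium exists for each $\varepsilon>0$, with an in-flow $F$ of density $O(1/\varepsilon)$. By Proposition 4, exact equilibria then exist as well.

## 4. Regularity of the Equilibrium

### 4.1. Speed

Taking $\lambda>0$ in Proposition 1 shows that the rate at which congestion changes is also controlled by on-time travelers. Their flows, in turn, are controlled by the demand.

**Proposition 5.** *Suppose $m(dx,dt_a)\le\nu(dx)\,dt_a$ for a measure $\nu$ of finite total mass $\Lambda$. In every equilibrium, $1/v_t$ is Lipschitz and*
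$$-K\Lambda\ \le\ \frac{d}{dt}\frac1{v_t}\ \le\ \frac{\alpha}{\alpha-\beta}\,K\Lambda\qquad\text{a.e.}$$
*The in-flow of on-time travelers is at most $\theta_e^{-1}\,dt_d\,\nu(dx)$. Almost all trips shorter than*
$$x_*=\frac{\min\{\theta_e\log(1/\theta_e),\ \log\theta_l\}}{K\Lambda}$$
*are on time.*

The proof is in Appendix E. The hypothesis covers every demand with a bounded density. It also covers arbitrary trip lengths, including identical ones, if the desired arrival time is independent of the length and has density at most $\Lambda$. For these demands and $\alpha$-$\beta$-$\gamma$ preferences, Proposition 5 strengthens the continuity result of Lamotte and Geroliminis (2018) to an explicit Lipschitz estimate.

### 4.2. In-flow

Let $G^*(\varepsilon)$ be the infimum of all $G$ for which some $\varepsilon$-equilibrium has an in-flow $F$ of density at most $G$.

**Proposition 6.**

*(i) Suppose that Assumption 2 holds and $\mathcal T_a$ is finite. Then no equilibrium has an absolutely continuous in-flow. Moreover, there are $k,k'>0$ such that $k/\varepsilon\le G^*(\varepsilon)\le k'/\varepsilon$ for all $\varepsilon\in(0,1]$.*

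*(ii) If $m$ has a bounded density and $P'$ is positive and Lipschitz on $[0,1]$, then $G^*(\varepsilon)=O(\varepsilon^{-1/2})$.*

*(iii) Suppose that $m$ has density at most $M$, and that $X_{max}<x_*$ with $\Lambda=M(X_{max}-X_{min})$. Then every equilibrium has $\pi_0=1$ and in-flow density at most $M/\theta_e$.*

The proof is in Appendix F. The suggestion of Ameli et al. (2022) is thus correct for finitely many desired arrival times, as in their Lyon experiment, and their order $1/\varepsilon$ is then optimal. By (iii), it fails when desired arrival times are sufficiently dispersed.

## 5. Numerical Values

Table 2 evaluates $\pi^*(\eta)$ for the customary preferences $(\alpha,\beta,\gamma)=(1,0.5,2)$ and for those of the Lyon experiment, $(1,23/45,37/18)$. For a linear speed function with free-flow speed $v_0$, the elasticity at speed $v$ is $v_0/v-1$. In that case $\eta$ can be read from the lowest speed reached during the peak.

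**Table 2. Guaranteed share of exactly on-time travelers (rounded down)**

| $\eta$ | Lowest speed (linear $V$) | Customary preferences | Lyon preferences |
|---|---|---|---|
| $1/2$ | $2v_0/3$ | 68.5% | 69.7% |
| $1$ | $v_0/2$ | 40.0% | 40.9% |
| $2$ | $v_0/3$ | 20.9% | 21.4% |
| $3$ | $v_0/4$ | 14.0% | 14.4% |

These values require no information about the demand. Together with (4), they give necessary conditions against which a computed equilibrium can be checked.

## 6. Conclusion

In the generalized bathtub model with $\alpha$-$\beta$-$\gamma$ preferences, congestion can build up only to the extent that travelers are exactly on time. This yields a sharp lower bound on their share for every demand and every equilibrium. It also yields an explicit regularity estimate for the speed, and the exact order of the in-flow density needed when desired arrival times are finitely many.

The law has a consequence for modeling. With a single work start time and no hypercongestion, the model predicts that at least 40% of commuters with customary preferences arrive at one instant. Applications in which this is implausible need dispersed desired times, a smooth schedule penalty, or a limit on the exit rate.

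Two questions remain open. Corollary 1 gives no explicit value of $\varepsilon_0$, and we have not shown that the exponent $1/2$ in Proposition 6(ii) is optimal.

## Appendix A. Proof of Proposition 1

Write $I_y=[s-y,s+y]$. We use two consequences of the Besicovitch derivation theorem (Ambrosio, Fusco and Pallara 2000, Theorem 2.22). For a finite signed measure $\omega$ on $\mathbb R$, as $y\downarrow0$:

- $\omega(I_y)/|\omega|(I_y)\to\pm1$ at $\omega^\pm$-almost every $s$;
- $|\omega|(I_y)/y\to\infty$ at almost every $s$ with respect to the singular part of $|\omega|$.

(i) For small $h$, a traveler who moves to $u\pm h$ stays on the same side of the desired time. By (3), the inequalities $J(u\pm h)\ge J(u)$ read
$$\theta[\tau(w+h)-\tau(w)]\ge\tau(u+h)-\tau(u),\qquad \theta[\tau(w)-\tau(w-h)]\le\tau(u)-\tau(u-h).$$
All the increments are positive, and so is $\theta$. Dividing the first inequality by the second gives $r_h(w)\ge r_h(u)$.

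(ii) By (2),
$$r_h(s)-1=\frac{\int_0^hDp(I_y)\,dy}{\tau(s)-\tau(s-h)}.\tag{7}$$
Since $P$ is continuous and strictly increasing, $Dp(I_y)$ has the same sign as $Dq(I_y)$. At $Dq^+$-almost every $s$, this sign is positive for all small $y$, so $s\in R_0$. In the same way, $Dq^-$-almost every $s$ lies in $L_0$.

(iii) The set $R_\lambda$ is disjoint from $L_0$. Hence (ii) gives
$$Dq^+(R_\lambda)=Dq(R_\lambda)=\int\big(\mathbf 1_{R_\lambda}(u)-\mathbf 1_{R_\lambda}(w)\big)\,d\mu .$$
For an optimal early or late trip, (i) shows that $u\in R_\lambda$ implies $w\in R_\lambda$, so the integrand is nonpositive. On-time trips contribute at most $\mu_d^0(R_\lambda)$.

Similarly, $Dq^-(L_\lambda)=\int(\mathbf 1_{L_\lambda}(w)-\mathbf 1_{L_\lambda}(u))\,d\mu$. For an optimal early or late trip, $w\in L_\lambda$ implies $u\in L_\lambda$, and the second bound follows. ∎

## Appendix B. Proof of Proposition 2

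Proposition 1 with $\lambda=0$ gives $\Gamma=Dq^+(R_0)\le\mu_d^0(R_0)\le\pi_0$. This proves (4).

*Early travelers.* At an optimal early trip, the right derivative (3) is nonnegative, so $P(q(w))\ge P(q(u))/\theta_e$. The elasticity bound says that $P(c')/P(c)\le(c'/c)^\eta$ for $0<c<c'\le c_{max}$. Therefore
$$q(w)\ge A\,q(u),\qquad q(w)-q(u)\ge\kappa:=(\theta_e^{-1}-1)P(0)/K>0.\tag{8}$$

We count these trips with the classical greedy procedure for piercing intervals. Draw $N$ independent trips from $\mu$, and let $q_N(s)$ be the fraction of them with $u\le s<w$. By the Glivenko–Cantelli theorem, $\|q_N-q\|_\infty\to0$ almost surely.

Among the sampled early trips, select one with the largest departure position, say $[u_1,w_1)$. Delete all sampled early trips with $w>u_1$. The deleted trips include the selected one, and all of them contain $u_1$. Repeat with the remaining early trips until none is left.

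The selected intervals $(u_i,w_i]$ are disjoint, so
$$\sum_i\big(q(w_i)-q(u_i)\big)\le\Gamma .$$
By (8), there are at most $\Gamma/\kappa$ of them, and $\sum_iq(u_i)\le\Gamma/(A-1)$. Each sampled early trip contains some $u_i$. The early fraction of the sample is thus at most
$$\sum_iq_N(u_i)\le\frac\Gamma{A-1}+\frac\Gamma\kappa\,\|q_N-q\|_\infty .$$
Letting $N\to\infty$ gives $\pi_e\le\Gamma/(A-1)$.

*Late travelers.* The left derivative is nonpositive, so $p(u-)\ge\theta_l\,p(w-)$. Hence $q(u-)\ge B\,q(w-)$ and $q(u-)-q(w-)\ge(\theta_l-1)P(0)/K$.

Now select repeatedly a sampled late trip with the smallest arrival position $w_i$, and delete the late trips with $u<w_i$. These are counted by $q_N(w_i-)$. The selected intervals $[u_i,w_i)$ are disjoint, so $\sum_i(q(u_i-)-q(w_i-))\le Dq^-(\mathbb R)=\Gamma$. As before, $\pi_l\le\Gamma/(B-1)$.

*Conclusion.* Since $\Gamma\le\pi_0$,
$$1=\pi_0+\pi_e+\pi_l\le\pi_0\Big(1+\frac1{A-1}+\frac1{B-1}\Big)=\frac{\pi_0}{\pi^*(\eta)} .$$
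For $\eta=1$, the bracket equals $\alpha/\beta+\alpha/\gamma$, which gives (6). ∎

## Appendix C. Proof of Proposition 3

We use a population of arbitrary finite mass. Normalizing it rescales the argument of $V$ and preserves the elasticity bound.

Fix $0<\sigma<\min\{1/A,1/B\}$ and let $V(c)=(c+\sigma)^{-\eta}$, which has elasticity at most $\eta$. For a small $\delta>0$, to be chosen after $\sigma$, define
$$g(y)=\begin{cases}(A^y-\sigma)_+,&y\le0,\\(B^{-y}-\sigma)_+,&y\ge0,\end{cases}\qquad\rho(y)=y+\delta y|y| .$$
Let $U(y)=\sum_{k\ge0}g(y-k)$ for $y\le0$, and $W(y)=\sum_{k\ge0}g(y+k)$ for $y\ge0$. Both functions are convex and Lipschitz, and $U(0)-U(-1)=W(0)-W(1)=g(0)$.

*The trips.* There are three families.

- Early trips go from $\rho(y)$ to $\rho(y+1)$, for $y<-1$, with mass $dU(y)$. Their desired time is $\tau(0)=0$.
- Late trips go from $\rho(y-1)$ to $\rho(y)$, for $y>1$, with mass $-dW(y)$. A late trip of length $x$ has desired time $\tau(x)$.
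- Central trips are indexed by $\xi\in(0,1)$, with mass $g(0)\,d\xi$. They go from $\rho(y_-)$ to $\rho(y_+)$, where $U(y_-)=U(-1)+\xi g(0)$ and $W(y_+)=W(0)-\xi g(0)$. Their desired time is their actual arrival time.

The accumulation at $\rho(y)$ is $U(y)-U(y-1)$ for $y\le0$, and $W(y)-W(y+1)$ for $y\ge0$. In both cases it equals $g(y)$. With $a=\log(1/\theta_e)$ and $b=\log\theta_l$, it follows that
$$\log p(s)=\max\big\{\eta\log\sigma,\ \min\{a\rho^{-1}(s),-b\rho^{-1}(s)\}\big\}.$$
This function is convex on each of the half-lines $s\le0$ and $s\ge0$.

*Central trips are optimal.* On an interval of length at most $\rho(1)$ inside either half-line, $\rho^{-1}$ varies by at most $1$. Hence $-b\le\log p(u+x)-\log p(u)\le a$ for all $u$ whenever $x\le\rho(1)$. By (3), arriving on time is optimal for every such length.

The functions $-y_-$ and $y_+$ are convex in $\xi$, and their sum equals $1$ at $\xi=0$ and at $\xi=1$. Their sum is thus at most $1$. Since $\rho$ is superadditive on $[0,\infty)$, a central trip has length $\rho(-y_-)+\rho(y_+)\le\rho(1)$.

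*Early trips are optimal.* For $u\le-x$, the derivative (3) has the sign of $\log p(u+x)-\log p(u)-a$. This is nondecreasing by convexity, and it vanishes at the assigned position. That position is therefore optimal among $u\le-x$.

It remains to show that $J(u)\ge J(-x)$ for $u\ge-x$. As $\delta\to0$, the lengths tend uniformly to $1$, and $\theta_lp(u+x)-p(u)$ tends uniformly to $\theta_lP(g(u+1))-P(g(u))$. This limit is nonnegative everywhere. It is bounded below by a positive constant on $(-\infty,-\tfrac12]$ and on some half-line $[Y,\infty)$. Since $x\ge1$, the integral of (3) from $-x$ to any $u\ge-x$ is nonnegative for small $\delta$.

*Late trips are optimal.* Here $u=0$ is the on-time position. For $u\ge0$, (3) has the sign of $\log p(u+x)-\log p(u)+b$, which is nondecreasing and vanishes at the assigned position.

On the early side, $\theta_ep(u+x)-p(u)$ tends uniformly to a nonpositive function. This limit is bounded above by a negative constant on $[-\tfrac12,0]$ and on some half-line $(-\infty,-Y]$. Hence $J(u)\ge J(0)$ for all $u\le0$ when $\delta$ is small.

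*Assumption 2.* Early and late trips have length $1+\delta(2|y|-1)$, whose law has a bounded density. The length of a central trip is a positive, strictly convex function of $\xi\in[0,1]$. Let $\xi_0$ be its minimizer. The trips with $|\xi-\xi_0|\ge\sigma$ then have a bounded length density.

Replace each other central trip by two consecutive on-time trips, cutting at a uniformly distributed point of its middle third. This preserves $q$ and optimality, gives a bounded length density, and adds mass at most $2\sigma$.

As $\sigma\to0$, the on-time mass and the peak $g(0)$ tend to $1$. The early mass $U(-1)$ tends to $1/(A-1)$, and the late mass $W(1)$ tends to $1/(B-1)$. Normalization gives the claim. ∎

## Appendix D. Proofs of Proposition 4 and Corollary 1

The measures $\mu_j$ are supported in a common compact set, so a subsequence converges weakly to some $\mu$. Each $q_j$ is the difference of the distribution functions of $u$ and $w$. Thus $q_j(s_j)\to q(s)$ and $p_j(s_j)\to p(s)$ whenever $s_j\to s\notin\Sigma$.

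Outside a fixed compact set, $p_j=P(0)$. Dominated convergence gives $\tau_j\to\tau$ uniformly. The regrets $J_j-\inf_uJ_j$ then converge uniformly to the continuous function $J-\inf_uJ$. Their $\mu_j$-integrals are at most $\varepsilon_j$. So the limiting regret vanishes $\mu$-almost everywhere, and $\mu$ is an equilibrium.

Suppose Corollary 1 fails along a sequence with $\varepsilon_j\to0$, and take such a limit. For large $j$, the set $\{|\tau_j(w)-t_a|<h\}$ contains the open set $O=\{|\tau(w)-t_a|<h/2\}$. By the Portmanteau theorem and Proposition 2, $\liminf_j\mu_j(O)\ge\mu(O)\ge\pi^*(\eta)$. This is a contradiction. ∎

## Appendix E. Proof of Proposition 5

We first derive two inequalities valid for every demand. Consider $(r_h(s)-1)/h$ as $h\downarrow0$. By (7), it tends to $p'(s)/p(s)$ wherever $p$ is differentiable. By the facts recalled in Appendix A, it tends to $+\infty$ almost everywhere for the positive singular part of $Dp$, and to $-\infty$ almost everywhere for the negative singular part.

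Consequently, for $\lambda\ge0$, the set $R_\lambda$ carries all of the positive part of $Dp-\lambda p\,ds$ and none of its negative part. Also $Dp\le K\,Dq^+$, because $P$ is increasing and $K$-Lipschitz. Proposition 1(iii) gives
$$(Dp-\lambda p\,ds)^+(\mathbb R)\ \le\ K\mu_d^0(R_\lambda)-\lambda\int_{R_\lambda}p\,ds.\tag{9}$$
The same argument, with $L_\lambda$ and $-Dp\le K\,Dq^-$, gives
$$(-Dp-\lambda p\,ds)^+(\mathbb R)\ \le\ K\mu_a^0(L_\lambda)-\lambda\int_{L_\lambda}p\,ds.\tag{10}$$

Now use the hypothesis on $m$. An on-time traveler has $t_a=\tau(w)$, so $\mu_a^0\le\Lambda p\,ds$. The change of variables $t_a=\tau(u+x)$ shows that the on-time part of the law of $(u,x)$ is at most $p(u+x)\,du\,\nu(dx)$.

An optimal on-time trip has a nonpositive left derivative, so $\theta_ep(w-)\le p(u-)$. Since $p$ has only countably many jumps, the on-time part is in fact at most
$$\theta_e^{-1}p(u)\,du\,\nu(dx)=\theta_e^{-1}\,dt_d\,\nu(dx).$$
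This is the stated in-flow bound, and it gives $\mu_d^0\le\theta_e^{-1}\Lambda p\,ds$.

Take $\lambda=K\Lambda/\theta_e$ in (9) and $\lambda=K\Lambda$ in (10). Both right-hand sides are nonpositive. Hence $p$ is Lipschitz and
$$-K\Lambda\le p'/p\le K\Lambda/\theta_e\quad\text{a.e.}$$
The derivative of $1/v_t=p(z(t))$ is $(p'/p)(z(t))$, which proves the first claim.

Finally, (3) vanishes at an optimal early or late trip. Thus $\log p(w)-\log p(u)$ equals $\log(1/\theta_e)$ or $-\log\theta_l$, respectively. Either value requires $x\ge x_*$. ∎

## Appendix F. Proof of Proposition 6

Part (iii) is Proposition 5 with $\nu=M\,dx$ on $\mathcal X$.

### Part (i)

By (4), every equilibrium has $\pi_0>0$. On-time travelers lie on the finitely many curves $x=z(t_a)-z(t_d)$, so $F$ is not absolutely continuous. The upper bound on $G^*$ is the result of Ameli et al. (2022) quoted in Section 3.3.

For the lower bound, suppose there are $\varepsilon_j$-equilibria $\mu_j$ with in-flow densities at most $G_j$, where $\varepsilon_j>0$ and $\varepsilon_jG_j\to0$. We show that $p_j$ must then oscillate more than its total variation, which is at most $2K$, allows.

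*Step 1: approximate first-order conditions.* The supports are uniformly bounded, so $G_j$ is bounded away from zero and $\varepsilon_j\to0$. Under $\mu_j$, the laws of $u$ and $w$ have densities $O(G_j)$. Hence $p_j$ is $O(G_j)$-Lipschitz, and
$$s_j-s_j'=O(\varepsilon_j)\quad\Longrightarrow\quad p_j(s_j)-p_j(s_j')\to0.\tag{11}$$

Let $h_j=(\varepsilon_j/G_j)^{1/2}$, so that $h_j\to0$ and $\varepsilon_j/h_j=G_jh_j\to0$. Call a trip *good* for $\mu_j$ if it is $\varepsilon_j$-optimal and $|w-z_j(t_a)|>h_j$. Since $\mathcal T_a$ is finite, the other trips have mass $O(G_jh_j)$. For a good trip, comparison with the positions $u\pm h_j$ gives
$$\theta p_j(w)-p_j(u)=O(\varepsilon_j/h_j+G_jh_j)\to0.\tag{12}$$
Pass to a subsequence such that $\sum_jG_jh_j<\infty$ and $\mu_j$ converges to an equilibrium $\mu$ as in Proposition 4.

*Step 2: on-time travelers in the limit.* The function $p$ equals $P(0)$ far to the left and exceeds this value somewhere. So the left side of (9) is positive for some small $\lambda>0$, and $\mu_d^0(R_\lambda)>0$.

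On-time travelers have $u=z(t_a)-x$, so $\mu_d^0$ is absolutely continuous by Assumption 2. Thus $\mu_d^0$-almost every $u\in R_\lambda$ lies outside $\Sigma$ and is a point of differentiability with $p'(u)>0$. A level set of $p$ contains only countably many such points, since each is isolated in it.

We obtain a set of on-time travelers of positive mass, with a common desired time $t^*$ and with $u\notin\Sigma$, on which the law of $p(u)$ has no atoms. Fix three intervals of positive mass for this law, at mutual distances at least $d>0$. Write $s^*=z(t^*)$.

*Step 3: arrivals at increasing paces.* By Skorokhod's representation theorem (Billingsley 1999, Theorem 6.7), realize $\mu_j$ and $\mu$ as the laws of random trips that converge almost surely. By the Borel–Cantelli lemma, almost every sample trip is good for all large $j$. Its desired time is also eventually constant.

Fix an integer $N\ge2$. For each of the three intervals, choose $2N$ such sample trips whose limits belong to the set of Step 2 and have distinct values of $p(u)$ in that interval. Along a further subsequence, each chosen trip is always early or always late. In each interval, at least $N$ trips have the same status, and two of the intervals agree on this status.

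This leaves $2N$ trips $[u_j^i,w_j^i)$ with a common value of $\theta$, with $u_j^i\to u^i\notin\Sigma$ and $w_j^i\to s^*$. Order them so that $\phi_i=p(u^i)/\theta$ is strictly increasing. By (12),
$$p_j(w_j^i)\to\phi_i,\qquad\text{and}\qquad \phi_{i+N}-\phi_i\ge d/\theta_l\quad(1\le i\le N).$$

Let travelers $i$ and $i+1$ exchange arrival positions, and add their $\varepsilon_j$-optimality inequalities. They have the same desired time, so the arrival terms cancel:
$$\alpha\int_{w_j^i}^{w_j^{i+1}}\big[p_j(s-x_j^{i+1})-p_j(s-x_j^i)\big]\,ds\ge-2\varepsilon_j .$$
The integrand tends uniformly to $p(u^{i+1})-p(u^i)>0$. If $w_j^{i+1}\le w_j^i$ for infinitely many $j$, their distance is $O(\varepsilon_j)$ along those $j$, which contradicts (11). Hence $w_j^1<\dots<w_j^{2N}$ for large $j$.

*Step 4: departures at nonincreasing paces.* The pace rises from $w_j^i$ to $w_j^{i+1}$ by an amount bounded away from zero. So there is $\kappa>0$ such that, for large $j$, a mass of at least $2\kappa$ departs in each interval $(w_j^i,w_j^{i+1}]$.

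By Assumption 2, there is a compact set $\mathcal X'$ of lengths, of demand mass at least $1-\kappa$, such that $s^*+\mathcal X'$ avoids the countable set $\Sigma\cup z(\mathcal T_a)$. For each $i<2N$, choose an $\varepsilon_j$-optimal trip with length in $\mathcal X'$ that departs at some $y_j^i\in(w_j^i,w_j^{i+1}]$.

Along a subsequence, the length of this trip converges and its desired time is constant. Its limiting arrival position lies outside $\Sigma\cup z(\mathcal T_a)$. The trip is therefore eventually good. Moreover, there is a constant $\psi_i$ such that the derivative of its cost at departure position $s$ is $\alpha(\psi_i-p_j(s))+o(1)$, uniformly on $[w_j^1,w_j^{2N}]$. By (12), $p_j(y_j^i)\to\psi_i$.

Exchanging the departure positions of two consecutive such travelers gives
$$\alpha\,(y_j^{i+1}-y_j^i)\,\big(\psi_i-\psi_{i+1}+o(1)\big)\ge-2\varepsilon_j .$$
If $\psi_{i+1}>\psi_i$, then $0<y_j^{i+1}-y_j^i=O(\varepsilon_j)$, which contradicts (11). Hence $\psi_i$ is nonincreasing in $i$.

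*Step 5: contradiction.* The intervals $(w_j^i,y_j^i]$ are disjoint, so $\sum_{i<2N}|\phi_i-\psi_i|\le2K$. On the other hand, for $1\le i\le N-1$,
$$(\phi_{i+N}-\psi_{i+N})-(\phi_i-\psi_i)\ge d/\theta_l .$$
Thus $(N-1)d/\theta_l\le2K$. Since $d$ does not depend on $N$, this fails for large $N$.

### Part (ii)

Let $\mu$ be an equilibrium, which exists by Section 3.3. By Proposition 5, $p$ is Lipschitz. Since $P'$ is bounded away from zero, $q$ is Lipschitz too.

Let $\bar u=z(t_a)-x$ be a traveler's on-time position. The pair $(\bar u,x)$ has a bounded density. Fix $h\in(0,1]$, and move each traveler from $u$ to $u+\zeta$ as follows.

- A *far* traveler has $|u-\bar u|>h$. Take $\zeta$ uniform on $[-h,h]$.
- A *near* traveler has $|u-\bar u|\le h$. With probability $h/(h+2|u-\bar u|)$, move to $\bar u$. Otherwise, move away from $\bar u$ by a distance uniform on $[0,h]$.

In both cases $|\zeta|\le h$, and $\zeta$ has conditional mean zero. On-time travelers do not move, and nobody crosses $\bar u$. The travelers placed at $\bar u$ have in-flow density $O(1)$, and the others have in-flow density $O(1/h)$.

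For a traveler who moves, (3) vanishes at $u$ and is Lipschitz along the move. Measured with the old clock $\tau$, every regret is therefore $O(h^2)$. It remains to show that the clock changes by $O(h^2)$.

Write the new accumulation as $q+e$, and let $\bar e(s)=\int_{-\infty}^se$. We claim that, uniformly in $s$,
$$e=O(h),\qquad\bar e=O(h^2).\tag{13}$$

A trip contributes at most $1$ to $|e(s)|$ and at most $h$ to $|\bar e(s)|$. Since $\zeta$ has mean zero, both contributions vanish unless $u$ or $w$ is within $h$ of $s$. Near travelers with this property have mass $O(h)$, because $\bar u$ and $\bar u+x$ have bounded densities. Their contribution therefore satisfies (13).

The same mass estimate and the Lipschitz continuity of $q$ show that the accumulation $q_f$ of far travelers satisfies $q_f(y)-q_f(s)=O(h)$ for $|y-s|\le h$. With $\zeta$ uniform on $[-h,h]$, the far contributions to $e(s)$ and $\bar e(s)$ are
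$$\mathbb E\big[q_f(s-\zeta)-q_f(s)\big]=O(h),\qquad \mathbb E\int_s^{s-\zeta}\big(q_f(y)-q_f(s)\big)\,dy=O(h^2).$$
This proves (13).

The functions $e$ and $\bar e$ vanish outside a fixed compact set, and $P'\circ q$ is Lipschitz. By Taylor's formula and integration by parts, the new clock $\tilde\tau$ satisfies
$$\tilde\tau(s)-\tau(s)=\int_0^sP'(q)\,e+O(h^2)=\big[P'(q)\,\bar e\big]_0^s-\int_0^s(P'\circ q)'\,\bar e+O(h^2)=O(h^2).$$
All costs thus change by $O(h^2)$, uniformly. The new pattern is an $O(h^2)$-equilibrium with in-flow density $O(1/h)$. Taking $h$ to be a small multiple of $\sqrt\varepsilon$ completes the proof. ∎
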